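\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\ff}{\textsc{FirstFit}\xspace}
\newcommand{\ffp}{\textsc{FirstFitPredictions}\xspace}
\newcommand{\ffpshort}{\textsc{FFP}\xspace}

\title{Online Graph Coloring and the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antoniadis, Broersma and Meng proved that a graph on which \ff uses
$x\ge2$ colors contains $q+1$ disjoint non-trivial cliques with $x+q$
vertices in total, for some $0\le q\le x-2$. We give a proof that
consists of one pigeonhole argument. It builds the cliques online,
never moves a vertex, and needs only a lower bound on the number of
earlier neighbors of each vertex that receives a new color. We also give
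a direct proof of the application for which the theorem was designed, a
bound on the number of colors used by \ffp.
\end{abstract}

{\small\textbf{\textit{keywords---}}online graph coloring, first fit,
clique partitions, learning augmented algorithms}

\section{Introduction}

We begin with an informal account of the problem and of the proofs that
are already available. Definitions follow in Section~\ref{pre}.

An online coloring algorithm sees a graph one vertex at a time and must
fix the color of each vertex before it sees the next. The greedy rule \ff
always takes the smallest color that is allowed. It can be very
wasteful, and a large number of colors need not be caused by a large
clique. Antoniadis, Broersma and Meng~\cite{ABM} showed that the colors
can nevertheless be accounted for by a \emph{family} of disjoint cliques.
They used this structural theorem to analyze an algorithm that receives a
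predicted color with every vertex. Their proof selects a vertex of the
largest color and one neighbor of every smaller color. Two auxiliary maps
send a selected vertex to a suitable non-neighbor and to a neighbor of
that same color, and an invariant shows that grouping by the second map
produces cliques.

The theorem is closely related to older work on complementary graphs. Let
$G$ have $n$ vertices. Nordhaus and Gaddum~\cite{NG} proved that
$\chi(G)+\chi(\overline G)\le n+1$, and Harary and Hedetniemi~\cite{HH}
showed that $\chi(G)$ can be replaced here by the achromatic number of
$G$. In particular,
\begin{equation}\label{eq:ng}
  \Gamma(G)+\chi(\overline G)\le n+1,
\end{equation}
where the \emph{Grundy number} $\Gamma(G)$ is the largest number of colors
that \ff uses on any ordering of $G$. The existence statement
of~\cite{ABM} is equivalent to~\eqref{eq:ng}. Indeed, a partition into at
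most $n-x+1$ cliques can be refined to one with exactly $n-x+1$, whose
non-trivial members form the required family. Conversely, completing the
family by singletons gives a partition into $n-x+1$ cliques.

The simplest earlier route to the theorem that we know is therefore the
proof of~\eqref{eq:ng} by Tang, Wu, Hu and
Zaker~\cite[Lemma~3.1 and Theorem~3.2]{TWHZ}. They first show, by
recoloring, that deleting a maximal clique $S$ from a non-complete graph
lowers its chromatic number by at most $|S|-1$. They then use induction on
$\Gamma(G)$, deleting the first color class and applying their lemma to
the complement. In terms of $G$, each step dissolves a clique built
earlier and redistributes its vertices. None of the results above is used
in our proofs.

\subsection{Preliminaries}\label{pre}

All graphs $G=(V,E)$ are finite and simple. We write $\chi(G)$ for the
chromatic number and $\overline G$ for the complement. A \emph{clique} is
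a non-empty set of pairwise adjacent vertices. It is \emph{non-trivial}
if it is not a singleton.

\begin{definition}[Online graph and \ff]
An \emph{online graph} $(G,\pi)$ consists of a graph $G$ and the order
$\pi$ in which its vertices arrive. Given colors $c_0<c_1<\cdots$, \ff
gives each arriving vertex the smallest color that appears on none of its
earlier neighbors.
\end{definition}

The next definition is needed only for Theorem~\ref{thm:pred}.

\begin{definition}[Predictions and prediction error~\cite{ABM}]
In an \emph{online graph with predictions} $(G,\pi,P)$, each vertex $v$
arrives with a predicted color $P(v)$ from a universe $\mathcal U$. The
\emph{prediction error} $\eta(G)$ is the minimum of
$|\{v\in V: P(v)\ne O(v)\}|$ over all proper colorings
$O:V\to\mathcal U$ that use $\chi(G)$ colors.
\end{definition}

\subsection{Our Contribution}

The main contribution is a shorter proof of the structural theorem, given
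in Section~\ref{sec:structural}. The assumption $x\ge2$ is also made
in~\cite[Section~2]{ABM}; without it the range for $q$ is empty.

\begin{theorem}[{\cite[Theorem~1]{ABM}}]\label{thm:main}
Suppose that \ff colors the online graph $(G,\pi)$ with $x\ge2$ colors.
Then for some integer $q$ with $0\le q\le x-2$, some set $V'\subseteq V$
of exactly $x+q$ vertices is the disjoint union of $q+1$ non-trivial
cliques.
\end{theorem}

The idea is to do the opposite of what \ff does. After the first vertex,
a vertex that gets a new color joins an old clique, and a vertex that gets
an old color starts a new clique. The only thing to check is that a clique
to join exists, and it does because there are more cliques than
non-neighbors. This one comparison replaces the maps and the invariant
of~\cite{ABM}. It also replaces all three steps of the route
through~\cite{TWHZ}: the recoloring lemma, the deletion of color classes,
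and the final refinement.

Playing the neighbors of a vertex against its non-neighbors is a classical
device, familiar from the textbook inductive proof of the Nordhaus--Gaddum
inequality. Retaining only one degree bound per color is the idea behind
the feasible Grundy sequences of Shi et al.~\cite{Shi}. What we add is the
rule above, under which these two ideas yield the exact statement of
Theorem~\ref{thm:main} in a single online pass.

The second contribution concerns the algorithm \ffp, which we recall in
Section~\ref{sec:algorithmic}. Its guarantee is derived in~\cite{ABM} from
Theorem~\ref{thm:main}. We observe that no cliques are needed for it.

\begin{theorem}[{\cite[Theorem~2]{ABM}}]\label{thm:pred}
On every online graph with predictions $(G,\pi,P)$, and without knowing
$\chi(G)$, \ffp uses at most $\eta(G)+\chi(G)$ colors.
\end{theorem}

\section{The Structural Theorem about \textsc{\textmd{FirstFit}}}
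\label{sec:structural}

In this section we prove Theorem~\ref{thm:main} and then record what else
the proof gives.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $1\le i\le x-1$, let $t_i$ be the first vertex that receives color
$c_i$. It has an earlier neighbor of each of the colors
$c_0,\dots,c_{i-1}$. Hence $t_1,\dots,t_{x-1}$ arrive in this order, and
$t_i$ has at least $i$ earlier neighbors.

Partition the vertices into cliques as they arrive: each $t_i$ joins an
existing clique, and every other vertex starts a new one. To see that this
is possible, suppose that $m$ vertices precede $t_i$. All of them except
$t_1,\dots,t_{i-1}$ started a clique, so there are $m-i+1$ cliques. At
most $m-i$ of the $m$ vertices are non-adjacent to $t_i$. So some clique
consists entirely of neighbors of $t_i$, and $t_i$ can join it.

At the end, keep the cliques that were joined by some $t_i$. They are
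non-trivial, and their number $q+1$ lies between $1$ and $x-1$. Their
union $V'$ consists of the $q+1$ vertices that started them and the $x-1$
vertices $t_i$, so $|V'|=x+q$.
\end{proof}

Colors appear only in the first paragraph of the proof, and only to count
neighbors. This gives the following extension, which includes the
constructive part of the result in~\cite{ABM}.

\begin{corollary}\label{cor:online}
Theorem~\ref{thm:main} holds for every online coloring algorithm that
gives a vertex a new color only if all colors used so far appear on its
earlier neighbors. The cliques can be built online, with $O(|V|+|E|)$
additional operations in total.
\end{corollary}

\begin{proof}
Let $t_i$ be the vertex at which the algorithm introduces its $(i+1)$st
color. These vertices arrive in order and $t_i$ has at least $i$ earlier
neighbors, so the rest of the proof applies unchanged. Each $t_i$ is
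recognized when it arrives. Store the clique of every vertex and the size
of every clique. A scan of the earlier neighbors of $t_i$ counts them in
each clique that they meet, and $t_i$ joins a clique whose count equals
its size. This takes time proportional to the degree of $t_i$. Every
other vertex takes constant time.
\end{proof}

\section{Algorithmic Results}\label{sec:algorithmic}

We now turn to predictions. The algorithm \ffp (\ffpshort) of~\cite{ABM}
reserves an ordered palette $C(p)=\{p^0,p^1,\dots\}$ for each predicted
color $p$, with different palettes disjoint.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\underline{\textsc{FirstFitPredictions}:}
Give each arriving vertex $v$ the first color of $C(P(v))$ that appears on
none of its earlier neighbors.}}
\end{center}

The analysis rests on the standard observation that an independent set
cannot contain two color classes of \ff. The same observation gives the
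known bound $\Gamma(G)+\alpha(G)\le n+1$, where $\alpha(G)$ is the
independence number; see~\cite{EK} and~\cite[Corollary~3.3]{TWHZ}.

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Fix a coloring $O$ that attains $\eta(G)$. Call a color used by \ffpshort
\emph{clean} if $P(v)=O(v)$ for every vertex $v$ that receives it. At most
$\eta(G)$ of the colors used are not clean.

Every clean color lies in a palette $C(p)$ with $p$ one of the $\chi(G)$
colors of $O$. No palette $C(p)$ contains two clean colors. Otherwise a
vertex with the later one would have a neighbor with the earlier one, and
$O$ would give both vertices the color $p$. Hence at most $\chi(G)$ colors
are clean.
\end{proof}

\section{Discussion}

The two theorems depend on different features of \ff.
Theorem~\ref{thm:main} needs only that a vertex with a new color has many
earlier neighbors. Theorem~\ref{thm:pred} needs only that any two color
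classes within a palette are joined by an edge. The framework
of~\cite{ABM} for combining online algorithms depends on neither theorem,
and we have not revisited it.

Our construction leaves open which clique $t_i$ joins when several are
available, and $q$ may depend on these choices. No rule for making them
can narrow the range of $q$ in general: complete graphs force $q=0$, and
triangle-free graphs force $q=x-2$.

\end{document}
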